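# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONVERGENCE OF DIFFUSION BASED DISTRIBUTED ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when the diffusion least mean square (LMS) algorithm converges, assuming neither a statistical model nor persistent excitation. On any uniformly mixing network, it converges for exactly the same regressor sequences as centralized LMS, and the two have comparable costs on every data sequence. We characterize these regressor sequences by the divergence of a series that involves neither the topology nor the local gains. In two dimensions the series reduces to eigenvalues of Gram matrices, while in higher dimensions no coordinate-free criterion exists. For step sizes of order $1/t$, we obtain the sharp excitation threshold, including the endpoint of a problem of Chen and Guo. Finally, we characterize the time-varying networks on which persistent excitation guarantees convergence. They need strictly more connectivity than consensus does.

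*Index Terms*— Diffusion, LMS, individual sequences, excitation, connectivity

## I. INTRODUCTION

In diffusion based estimation, each node of a network adapts to its own observations and averages the result with its neighbors [1], [2]. The aim is to do without a fusion center, so the basic question is whether the network learns whatever a fusion center would learn. Under statistical models and small step sizes, the answer is positive [3].

Sayin, Vanli and Kozat [4] sought a guarantee for arbitrary data and stated a logarithmic regret bound for step sizes of order $1/t$. Their analysis requires every instantaneous cost to be strongly convex. A squared error has a Hessian of rank at most one, so this confines the result to a scalar parameter. Logarithmic regret in higher dimensions has since been obtained by second-order algorithms [5]. These results do not tell us on which data diffusion LMS itself succeeds.

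The known exact conditions mostly concern uniform or exponential stability, which corresponds to persistent excitation for one filter [6] and to its cooperative version for networks [7], [8]. For plain convergence, the classical sufficient conditions and the known necessary ones do not meet, even for one filter [9], [10]. Haller and Szwarc [11] give an operator-theoretic criterion for a single filter that performs exact projections. For the stochastic gradient algorithm, Chen and Guo [12] proved convergence when the condition number of the data grows like the power $1/3$ of the logarithm of their energy, and showed that powers above $1$ do not suffice. Yao and Zhang [13] reached every power below $1$. The power $1/3$ is available for a distributed variant [14].

In this work, we give necessary and sufficient conditions on the data and on the network. We compare the algorithm with a trajectory chosen in hindsight, which may move along the current regressors and pays for its motion. Diffusion LMS and centralized LMS each produce such a trajectory, and each stays close to every cheap one. This yields their equivalence and the exact criterion. To our knowledge, the resulting independence of convergence from the gains is new even for one filter.

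Our comparison inequality is a moving-reference form of the energy relation for LMS [15], [16]. We also use the cut argument of averaging theory [17], the slow rotation of projections as in [18], and a length scale modeled on the critical radius of Schrödinger operators [19].

## II. DIFFUSION IMPLEMENTATION

At time $t$, node $i\in\{1,\dots,N\}$ receives a regressor $u_{i,t}\in\mathbb R^p$ and an observation $d_{i,t}$. The adapt-then-combine update is

$$
\begin{aligned}
\phi_{i,t+1}&=w_{i,t}+g_{i,t}\,\mu_t\,u_{i,t}\,(d_{i,t}-u_{i,t}^Tw_{i,t}),\\
w_{i,t+1}&=\sum_{j=1}^N\gamma_{ij,t}\,\phi_{j,t+1}.
\end{aligned}\tag{1}
$$

Here $\mu_t>0$ is a nominal step size and $g_{i,t}$ is a local gain. We set $a_{i,t}=\sqrt{\mu_t}\,u_{i,t}$ and assume that, for some $\varepsilon\in(0,1]$,

$$\|a_{i,t}\|\le1,\qquad \varepsilon\le g_{i,t}\le2-\varepsilon .\tag{2}$$

The gains may follow any rule, including one that depends on the estimates. Norms are Euclidean for vectors and spectral for matrices.

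The matrices $\Gamma_t=[\gamma_{ij,t}]$ are nonnegative and doubly stochastic. With $J=\mathbf 1\mathbf 1^T/N$, we call the network *uniformly mixing* if, for some $\theta>0$ and $0<\beta<1$,

$$\|\Gamma_t\cdots\Gamma_s-J\|\le\theta\beta^{\,t-s+1}\qquad(t\ge s).\tag{3}$$

We then put $\tau=\theta\beta/(1-\beta)$. Every fixed irreducible and aperiodic matrix, as used in [4], satisfies (3).

*Centralized LMS* is the case $\Gamma_t=J$, $g_{i,t}=1$:

$$w^c_{t+1}=w^c_t+\frac{\mu_t}{N}\sum_{i=1}^Nu_{i,t}(d_{i,t}-u_{i,t}^Tw^c_t).\tag{4}$$

We say that an algorithm *converges* if, whenever $d_{i,t}=u_{i,t}^Tw_o$, all estimates tend to $w_o$ from every starting time and all initial values. Noise is treated after Theorem 2. For arbitrary observations we use the global cost of [4],

$$\mathrm{Cost}_T=\frac1N\sum_{t=1}^T\sum_{i,j=1}^N(d_{i,t}-u_{i,t}^Tw_{j,t})^2,$$

and write $\mathrm{Cost}^c_T$ for its value under (4).

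## III. NECESSARY AND SUFFICIENT CONDITIONS

We first compare the two algorithms over a finite horizon.

**Theorem 1.** *Assume (3), $\|u_{i,t}\|\le A$, $\mu_t=\mu\le A^{-2}$ and $g_{i,t}=1$. Start all nodes and (4) from the same vector, and let $\kappa=\mu A^2\tau$. For all data and all $T$,*

$$\frac1N\sum_{t=1}^T\sum_{i,j}\big(u_{i,t}^T(w_{j,t}-w_t^c)\big)^2\le2\kappa^2(1+2\kappa)^2\,\mathrm{Cost}^c_T,\tag{5}$$

$$\tfrac14\,\mathrm{Cost}^c_T\le \mathrm{Cost}_T\le(1+2\kappa)^4\,\mathrm{Cost}^c_T.\tag{6}$$

By (5), the costs agree up to a factor $1+O(\kappa)$ as $\kappa\to0$, uniformly in the data, the horizon and the dimension.

To describe convergence, we call $(y_t)$ a *path* with real *controls* $b_{i,t}$ if

$$y_{t+1}=y_t+\frac1N\sum_ia_{i,t}b_{i,t}.$$

Its *energy* on a time interval $\mathcal I$ is

$$E(\mathcal I)=\sum_{t\in\mathcal I}E_t,\qquad E_t=\sum_i\big[b_{i,t}^2+(a_{i,t}^Ty_t)^2\big].$$

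For a finite interval $\mathcal I$, let $M$ have the rows $a_{i,t}^T$, $t\in\mathcal I$. Let $L$ have the entry $a_{i,t}^Ta_{j,\sigma}/N$ in position $((i,t),(j,\sigma))$ if $\sigma<t$, and zero otherwise. Define

$$R(\mathcal I)=M^TM,\qquad G(\mathcal I)=M^T(\mathrm{Id}+LL^T)^{-1}M .$$

A path entering $\mathcal I$ at $y$ has energy $\|b\|^2+\|My+Lb\|^2$ there. The minimum over $b$ is $y^TG(\mathcal I)y$.

**Theorem 2.** *Under (2) and (3), the following are equivalent for every regressor sequence.*

1. *Diffusion LMS converges.*
2. *Centralized LMS converges.*
3. *Every path of finite total energy tends to zero.*
4. *There are disjoint finite intervals $\mathcal I_k$ with $\sum_k\lambda_{\min}(G(\mathcal I_k))=\infty$.*

*In particular, convergence does not depend on the network or on the gains.*

When the gains are fixed in advance, these conditions also give convergence for $d_{i,t}=u_{i,t}^Tw_o+v_{i,t}$ in two cases. The first is any noise with $\sum_{i,t}\mu_tv_{i,t}^2<\infty$. The second, with probability one, is zero-mean noise that is independent over time and has bounded variance, provided $\sum_{i,t}\mu_t^2\|u_{i,t}\|^2<\infty$.

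Bounding $\|L\|$ by its Frobenius norm gives $\|L\|\le\operatorname{tr}R(\mathcal I)$, so

$$G(\mathcal I)\succeq \frac{R(\mathcal I)}{1+(\operatorname{tr}R(\mathcal I))^2}.\tag{7}$$

This recovers sufficient conditions of the classical type [9], [10]. The next theorem shows how far ordinary Gram matrices can go.

**Theorem 3.** *Assume (2) and (3).*

*(a) Let $p=2$. Cut time into consecutive blocks, closing each block as soon as its Gram matrix $R_k=\sum a_{i,t}a_{i,t}^T$ has trace at least one. Diffusion LMS converges if and only if infinitely many blocks close and*

$$\sum_k\lambda_{\min}(R_k+R_{k+1})=\infty.$$

*(b) Let $p\ge3$ and $\mu_t=1$. There are regressors $u_{i,t}$ and an invertible matrix $B$ such that diffusion LMS converges for $Bu_{i,t}$ but not for $u_{i,t}$.*

*(c) Let $\mu_t=1/\rho_t$, where $\rho_0\ge0$ and $\sum_i\|u_{i,t}\|^2\le K(\rho_t-\rho_{t-1})$ for a constant $K>0$. Put $S_t=\sum_{\sigma\le t}\sum_iu_{i,\sigma}u_{i,\sigma}^T$. For every $p$, diffusion LMS converges if*

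$$\sum_t(\mu_t-\mu_{t+1})\,\lambda_{\min}(S_t)=\infty.\tag{8}$$

An invertible linear map changes the eigenvalues of all Gram matrices by bounded factors. By (b), no test on these eigenvalues that ignores bounded factors can characterize convergence when $p\ge3$.

For bounded regressors and the step size $1/(Ht)$ of [4], condition (8) reads $\sum_t\lambda_{\min}(S_t)/t^2=\infty$. This threshold is sharp. Let $h_t\in(0,1]$ be nonincreasing with $\sum h_t/t<\infty$. Give all nodes the regressor $(1,0)^T$ at odd times and $(0,\sqrt{h_t})^T$ at even times. Then $\lambda_{\min}(S_t)\ge\lfloor t/2\rfloor h_t$, but the constant path $(0,1)^T$ has finite energy.

The setting of [12], [13] is $N=1$, $\rho_t=1+\operatorname{tr}S_t\to\infty$ and $\rho_{t+1}=O(\rho_t)$. If $S_t$ has condition number $O(\log\rho_t)$, the series (8) dominates a positive multiple of $\int^\infty d\rho/(\rho\log\rho)$ and diverges. Thus the noiseless convergence to which [12] reduces consistency holds at the endpoint power $1$.

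We finally drop (3). For a nonempty proper set $\mathcal C$ of nodes, let $f_t(\mathcal C)=\sum_{i\in\mathcal C,\,j\notin\mathcal C}\gamma_{ij,t}$. Double stochasticity gives $f_t(\mathcal C)=f_t(\mathcal C^c)$. Define

$$F(\mathcal I)=\min_{\mathcal C}\sum_{t\in\mathcal I}f_t(\mathcal C),\qquad \mu(\mathcal I)=\sum_{t\in\mathcal I}\mu_t,\qquad
\operatorname{cap}(\mathcal I)=\min\Big\{F(\mathcal I),\frac1{1+\mu(\mathcal I)}\Big\}.$$

The regressors are *cooperatively persistently exciting* if, for some $m$ and $h>0$, we have $\sum_{t=s}^{s+m-1}\sum_iu_{i,t}u_{i,t}^T\succeq h\,\mathrm{Id}$ for all $s$.

**Theorem 4.** *Let $N\ge2$ and $\gamma_{ii,t}\ge\gamma_0>0$. Let $\mu_t\le1$ be nonincreasing with $\sum\mu_t=\infty$, and consider regressors of norm at most one.*

*(a) Diffusion LMS converges for all cooperatively persistently exciting regressors, in all dimensions, if and only if there are disjoint finite intervals with*

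$$\sum_k\operatorname{cap}(\mathcal I_k)=\infty.\tag{9}$$

*(b) For a constant step size, diffusion LMS and centralized LMS converge for the same regressor sequences, in all dimensions, if and only if (3) holds.*

*In both parts, the counterexamples have $p=2$.*

For example, take three nodes and a constant step size. Let the pairs $\{1,2\}$ and $\{2,3\}$ average alternately at the times $\lfloor k^q\rfloor$, where $q\ge1$. Plain averaging reaches consensus for every $q$. In contrast, (9) holds exactly when $q\le2$, because an interval with $F>0$ must contain two consecutive exchanges.

## IV. PROOFS OF THE THEOREMS

We stack the estimates into $W_t\in\mathbb R^{Np}$ and denote their average by $\bar w_t$. The matrices $\Gamma_t$ and $J$ act blockwise and have norm one. Let $U_t$ be block diagonal with blocks $a_{i,t}$, and define the scaled errors $e_{i,t}=\sqrt{\mu_t}(d_{i,t}-u_{i,t}^Tw_{i,t})$. The symbol $\|\cdot\|_2$ denotes the $\ell^2$ norm over nodes and the time range under consideration. Constants $C,c>0$ depend only on $N,\varepsilon,\tau,K,\gamma_0$. When discussing convergence, we translate so that $w_o=0$.

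Both of the following lemmas concern a reference sequence

$$Y_{t+1}=\Gamma_t(Y_t+U_tb_t),\qquad t\ge s.\tag{10}$$

Its node average $y_t$ is a path with controls $b_t$. The algorithm itself has this form, with $b_{i,t}=g_{i,t}e_{i,t}$.

**Lemma 1.** *Under (3), the disagreement $\delta_t=Y_t-JY_t$ satisfies*

$$\|\delta\|_2\le(1+\tau)\|\delta_s\|+\tau\alpha\|b\|_2,\qquad\alpha=\sup_{i,t}\|a_{i,t}\|.$$

*Proof.* Iterating (10) gives

$$\delta_{t+1}=(\Gamma_t\cdots\Gamma_s-J)\delta_s+\sum_{\sigma=s}^t(\Gamma_t\cdots\Gamma_\sigma-J)U_\sigma b_\sigma .$$

Apply (3) and Young's convolution inequality. □

**Lemma 2.** *Let $X_t=W_t-Y_t$ and $r_{i,t}=\sqrt{\mu_t}(d_{i,t}-u_{i,t}^TY_{i,t})$. Then*

$$\|X_{t+1}\|^2-\|X_t\|^2\le-\frac\varepsilon2\|e_t\|^2+\frac{12}\varepsilon\big(\|r_t\|^2+\|b_t\|^2\big).\tag{11}$$

*If all gains equal one, then also*

$$\|X_{t+1}\|^2-\|X_t\|^2\le\|r_t-b_t\|^2-\|r_t-e_t\|^2.\tag{12}$$

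*Proof.* Combination does not increase the norm. At one node, with indices omitted, adaptation adds $a(ge-b)$ to $X$, and $a^TX=r-e$. The squared norm therefore increases by at most

$$2(r-e)(ge-b)+(ge-b)^2=-g(2-g)e^2+2e\big(gr+(1-g)b\big)+b^2-2rb.$$

For $g=1$ this equals $(r-b)^2-(r-e)^2$. In general, $g(2-g)\ge\varepsilon$, the term linear in $e$ is at most $\frac\varepsilon2e^2+\frac{10}\varepsilon(r^2+b^2)$, and $b^2-2rb\le2(r^2+b^2)$. □

### A. Proof of Theorem 1

Let $e^c$ be the scaled errors of (4), so that $\|e^c\|_2^2=\mu\,\mathrm{Cost}_T^c$. Note that $\tau\alpha^2\le\kappa$.

First take $Y_1=W_1$ and $b=e^c$ in (10). The average of $Y_t$ is $w_t^c$, so Lemma 1 gives $\|r-e^c\|_2\le\kappa\|e^c\|_2$. Summing (12) gives $\|r-e\|_2\le\|r-e^c\|_2$. Hence

$$\|e\|_2\le(1+2\kappa)\|e^c\|_2.\tag{13}$$

Next exchange the roles of the algorithms. Let $\delta_t=W_t-JW_t$. The sequence $JW_t$ obeys (10) for the network $J$, with controls $e_t$ and residuals $\bar r_t=e_t+U_t^T\delta_t$. Applying (12) to centralized LMS, and then Lemma 1 to $W_t$, we get

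$$\|\bar r-e^c\|_2\le\|\bar r-e\|_2\le\alpha\|\delta\|_2\le\kappa\|e\|_2.\tag{14}$$

Since $\sum_j\delta_{j,t}=0$, the left side of (5), multiplied by $\mu$, equals

$$\|\bar r-e^c\|_2^2+\frac1N\sum_{t,i,j}(a_{i,t}^T\delta_{j,t})^2\le2\kappa^2\|e\|_2^2.$$

With (13), this proves (5). The upper bound in (6) follows from the triangle inequality and $1+\sqrt2\kappa(1+2\kappa)\le(1+2\kappa)^2$.

For the lower bound, we have $\delta_{t+1}=(\Gamma_t-J)(\delta_t+U_te_t)$ and $\|\Gamma_t-J\|\le1$. Thus

$$\|\delta_{t+1}\|^2-\|\delta_t\|^2\le2e_t^T(\bar r_t-e_t)+\|e_t\|^2=\|\bar r_t\|^2-\|\bar r_t-e_t\|^2 .$$

As $\delta_1=0$, this gives $\|\bar r-e\|_2\le\|\bar r\|_2$, and (14) yields $\|e^c\|_2\le2\|\bar r\|_2$. By convexity, $\|\bar r\|_2^2\le\mu\,\mathrm{Cost}_T$. □

### B. Proof of Theorem 2

We need two facts about a path. First, expanding $\|y_{t+1}\|^2$ gives

$$\big|\,\|y_t\|^2-\|y_s\|^2\big|\le2E([s,t)).\tag{15}$$

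Second, if all nodes start from $y_s$ at time $s$, then

$$\|\bar w_t-y_t\|^2\le C\,E([s,t)).\tag{16}$$

To see this, run (10) from $Y_s=W_s$ with the controls of the path. Then $r_{i,t}=-a_{i,t}^T(y_t+\delta_{i,t})$, so $\|r\|_2^2\le CE([s,t))$ by Lemma 1. Summing (11) proves (16).

*1 implies 3.* For a path of finite energy, (16) and $\bar w_t\to0$ give $\limsup_t\|y_t\|^2\le CE([s,\infty))$. Let $s\to\infty$.

*3 implies 1.* Taking $Y=0$ in (11) shows that $e$ is square summable. By Lemma 1, so is the disagreement $\delta$ of the algorithm. The path $\bar w_t$ has controls $g_{i,t}e_{i,t}$, and $a_{i,t}^T\bar w_t=-e_{i,t}-a_{i,t}^T\delta_{i,t}$. Its energy is therefore finite. Hence $\bar w_t\to0$, and also $\delta_t\to0$.

Centralized LMS is a special case of diffusion LMS, so 2 and 3 are equivalent as well.

*4 implies 3.* For a path of finite energy, $\|y_t\|$ has a limit by (15). If $\mathcal I_k$ starts at $s_k$, then

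$$\sum_k\lambda_{\min}(G(\mathcal I_k))\|y_{s_k}\|^2\le\sum_kE(\mathcal I_k)<\infty,$$

so the limit is zero.

*2 implies 4.* Recursion (4) is linear. For every $s$, there is therefore a $t$ such that its transition matrix on $[s,t)$ has norm at most $1/2$. Choose a path with $\|y_s\|=1$ whose energy on this interval is $\lambda=\lambda_{\min}(G([s,t)))$. By (15) and (16),

$$1-2\lambda\le\|y_t\|^2\le\big(\tfrac12+\sqrt{C\lambda}\big)^2.$$

Thus $\lambda\ge c$. Repeating this from time $t$ gives infinitely many disjoint intervals with $\lambda_{\min}(G)\ge c$. □

For the statements on noise, split $W_t$ into the noiseless response to $W_s$, which tends to zero, and the response to the noise from time $s$ on. By (11), the latter has squared norm at most $C\sum_{t\ge s}\sum_i\mu_tv_{i,t}^2$. Letting $s\to\infty$ settles the first case. In the second case, the conditional mean of $\|W_{t+1}\|^2$ exceeds $\|W_t\|^2$ by at most a constant times $\sum_i\mu_t^2\|u_{i,t}\|^2$. Hence $\|W_t\|$ converges almost surely by the supermartingale convergence theorem. The same splitting shows that its mean square tends to zero, so the limit is zero.

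### C. Proof of Theorem 3

*(a)* The blocks have trace at most $N+1$. Sufficiency follows from (7) and condition 4, using the unions of blocks $k$ and $k+1$ for either even or odd $k$. If only finitely many blocks close, every constant path has finite energy and convergence fails.

Suppose now that $\lambda_k=\lambda_{\min}(R_k+R_{k+1})$ is summable. Choose corresponding unit eigenvectors $z_k$ with $z_k^Tz_{k+1}\ge0$, and unit normals $z_k^\perp$. Take $k_0$ such that $\lambda_k\le1/2$ for $k\ge k_0$. In the plane,

$$\|R_k^{1/2}z_k^\perp\|^2=\operatorname{tr}R_k-z_k^TR_kz_k\ge\tfrac12 .$$

Consequently, every $x$ with $\|x\|\le1$ satisfies

$$|x^Tz_k^\perp|\le\sqrt2\,\big(\|R_k^{1/2}x\|+\sqrt{\lambda_k}\big).\tag{17}$$

Start centralized LMS from $z_{k_0}$ at the beginning of block $k_0$. Let $x_k$ be its value at the beginning of block $k$, and let $Q_k$ be the sum of its squared scaled errors in that block. Then $\|x_k\|\le1$ and $\sum Q_k\le N$ by (12) with $Y=0$. By Cauchy–Schwarz, the estimate moves by at most $C\sqrt{Q_k}$ within the block, and

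$$\|R_k^{1/2}x_k\|\le C\sqrt{Q_k},\qquad|(x_{k+1}-x_k)^Tz_k|\le\sqrt{Q_k\lambda_k}.$$

Put $\sigma_k=|z_k^Tz_{k+1}^\perp|$, so that $1-z_k^Tz_{k+1}\le\sigma_k^2$. Applying (17) with index $k+1$ to $z_k$ and to $x_{k+1}$ gives $\sigma_k\le\sqrt2(\sqrt{\lambda_k}+\sqrt{\lambda_{k+1}})$ and

$$|x_{k+1}^T(z_{k+1}-z_k)|\le\sigma_k^2+C\sigma_k\big(\sqrt{Q_{k+1}}+\sqrt{\lambda_{k+1}}\big).$$

Summing these estimates yields $x_k^Tz_k\ge1-C(\Lambda+\sqrt\Lambda)$ for all $k\ge k_0$, where $\Lambda=\sum_{k\ge k_0}\lambda_k$. For large $k_0$ this exceeds $1/2$. Centralized LMS does not converge, and by Theorem 2 neither does diffusion LMS.

*(b)* We give all nodes the same regressors. By Theorem 2, it suffices to treat one filter. Let $q_1,\dots,q_p$ be the standard basis, and let $P_x$ be the orthogonal projection onto $x^\perp$. Define $Bq_3=(q_2+q_3)/(2\sqrt2)$ and $Bq_j=q_j/2$ for $j\ne3$. Then $\|B\|\le1$.

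A *sweep* from $q_i$ to $q_j$ presents the regressors

$$\cos\frac{l\pi}{2n}\,q_i+\sin\frac{l\pi}{2n}\,q_j,\qquad l=0,\dots,n,$$

each repeated $m$ times. As $m\to\infty$, the repetitions of a regressor $x$ act as $P_x$. With or without $B$, the directions in a sweep advance in one plane by angles $O(1/n)$, and the product of the cosines of these angles tends to one. Letting $n\to\infty$ as well, the sweep thus projects out its initial direction and then rotates that plane from the initial to the final direction.

Consider the three sweeps $q_1\to q_2\to q_3\to q_1$. The middle one turns through an angle $\chi$, where $\chi=\pi/2$ without $B$ and $\chi=\pi/4$ with $B$. Let $O_\chi$ denote that rotation of the $(q_2,q_3)$-plane. In the limit, the three sweeps act successively as

$$q_2\mapsto-q_1\mapsto-q_1\mapsto O_\chi q_2,\qquad q_3\mapsto q_3\mapsto O_\chi q_3\mapsto O_\chi q_3 .$$

Their product is therefore $O_\chi P_{q_1}$.

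A *cycle* performs these three sweeps twice and then presents each of $q_2,q_4,\dots,q_p$ for $m$ steps. Its limiting map is $P_{q_p}\cdots P_{q_4}P_{q_2}O_{2\chi}P_{q_1}$. Without $B$, this map sends $q_3$ to $-q_3$. With $B$, its square is zero.

Concatenate cycles, choosing $n$ and $m$ so that the $k$th cycle is within $2^{-k-1}$ of its limit in both cases. All the maps are nonexpansive. Without $B$, the estimate started at $q_3$ keeps norm at least $1/2$. With $B$, any two consecutive cycles have norm at most $1/2$, so the algorithm converges.

*(c)* Take a path of finite energy, extended back to time one with zero controls if necessary. Put $Z_t=\sum_{\sigma\le t}\sqrt{\rho_\sigma}\,E_\sigma$. Comparison with integrals gives

$$\sum_{\sigma\ge s}\frac{\rho_\sigma-\rho_{\sigma-1}}{\rho_\sigma^{3/2}}\le\frac3{\sqrt{\rho_s}},\qquad
\sum_{s\le t}\frac{\rho_s-\rho_{s-1}}{\sqrt{\rho_s}}\le2\sqrt{\rho_t},\qquad
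\sum_{t\ge\sigma}\sqrt{\rho_t}\,(\mu_t-\mu_{t+1})\le\frac2{\sqrt{\rho_\sigma}}.$$

By Cauchy–Schwarz and the first inequality, for $s\le t$,

$$\|y_t-y_s\|^2\le Z_t\sum_{\sigma\ge s}\sum_i\frac{\|a_{i,\sigma}\|^2}{\sqrt{\rho_\sigma}}\le\frac{3KZ_t}{\sqrt{\rho_s}}.$$

Writing $y_t=y_s+(y_t-y_s)$ and using the second inequality, we obtain

$$y_t^TS_ty_t\le2\sum_{s\le t}\rho_sE_s+2K\sum_{s\le t}(\rho_s-\rho_{s-1})\|y_t-y_s\|^2\le(2+12K^2)\sqrt{\rho_t}\,Z_t.$$

The third inequality now gives

$$\sum_t(\mu_t-\mu_{t+1})\,\lambda_{\min}(S_t)\,\|y_t\|^2\le(4+24K^2)\sum_\sigma E_\sigma<\infty .$$

By (15), $\|y_t\|$ has a limit, and (8) forces it to be zero. Theorem 2 completes the proof. □

### D. Proof of Theorem 4

Let $V_t=\|W_t\|^2$, let $W_t'$ stack the vectors $\phi_{i,t+1}$, and define $D_t(X)=\sum_{i,j}\gamma_{ij,t}\|X_i-X_j\|^2$. We have

$$\|X\|^2-\|\Gamma_tX\|^2=\frac12\sum_{i,j,l}\gamma_{ij,t}\gamma_{il,t}\|X_j-X_l\|^2\ge\gamma_0D_t(X).$$

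Adding the decrease caused by adaptation gives

$$V_t-V_{t+1}\ge\varepsilon\|e_t\|^2+\gamma_0D_t(W_t').\tag{18}$$

On $\mathcal I=[s,t)$, Cauchy–Schwarz bounds the total motion due to adaptation by

$$\eta:=\sum_{\sigma\in\mathcal I}\sum_i\|\phi_{i,\sigma+1}-w_{i,\sigma}\|\le C\sqrt{\mu(\mathcal I)(V_s-V_t)}.\tag{19}$$

**Lemma 3.** *The diameter $\omega$ of $\{w_{1,s},\dots,w_{N,s}\}$ satisfies $\operatorname{cap}(\mathcal I)\,\omega^2\le C(V_s-V_t)$.*

*Proof.* If $\eta\ge\omega/(8N)$, this follows from (19). Otherwise, project the estimates onto a direction realizing the diameter. At time $s$, some cut $\mathcal C$ separates the projected values by a gap of at least $\omega/N$. Throughout $\mathcal I$, their range is at most $\omega+\eta\le2\omega$.

Adaptation reduces the gap by at most $\eta$ in total. Combination at time $\sigma$ reduces it by at most $4\omega f_\sigma(\mathcal C)$. Therefore, as long as the flow across $\mathcal C$ in the earlier steps of $\mathcal I$ is at most $1/(16N)$, the gap just before combination is at least $\omega/(2N)$. Summing (18) over these steps gives

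$$V_s-V_t\ge\gamma_0\Big(\frac{\omega}{2N}\Big)^2\min\Big\{F(\mathcal I),\frac1{16N}\Big\}.$$

Since $\operatorname{cap}(\mathcal I)\le\min\{F(\mathcal I),1\}$, the lemma follows. □

**Lemma 4.** *Let $u_{i,t}=(-\sin\xi_{i,t},\cos\xi_{i,t})^T$. Diffusion LMS does not converge if*

$$\sum_t\Big[\sum_i\frac{(\xi_{i,t+1}-\xi_{i,t})^2}{\mu_{t+1}}+\sum_{i,j}\gamma_{ij,t}(\xi_{i,t}-\xi_{j,t})^2\Big]<\infty.\tag{20}$$

*Proof.* We first show that, for all stacked vectors $X$ and $Z$,

$$|\langle(\Gamma_t-\mathrm{Id})X,Z\rangle|\le N\sqrt{D_t(X)D_t(Z)}.\tag{21}$$

If $\Gamma_t$ is the matrix of a permutation $\pi$, the inner product is $\sum_i(X_{\pi(i)}-X_i)^TZ_i$. It is unchanged if, on each cycle, we subtract one of the $Z_i$ from all of them. After this, $\|Z_i\|\le\sqrt{ND_t(Z)}$, while $\sum_i\|X_{\pi(i)}-X_i\|\le\sqrt{ND_t(X)}$. The general case follows from Birkhoff's decomposition into permutations and Cauchy–Schwarz.

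Now let $Z_{i,t}=(\cos\xi_{i,t},\sin\xi_{i,t})^T$ and start from $W_s=Z_s$, so that $V_t\le N$. Adaptation moves node $i$ orthogonally to $Z_{i,t}$. Hence

$$\langle W_{t+1},Z_{t+1}\rangle-\langle W_t,Z_t\rangle=\langle(\Gamma_t-\mathrm{Id})W_t',Z_t\rangle+\langle W_{t+1},Z_{t+1}-Z_t\rangle .$$

The first term is bounded by (21). With $\Delta=\xi_{i,t+1}-\xi_{i,t}$, we have

$$Z_{i,t+1}-Z_{i,t}=(1-\cos\Delta)Z_{i,t+1}+(\sin\Delta)\,u_{i,t+1}.$$

So node $i$ contributes at most $\sqrt N\Delta^2/2+|\Delta|\,|e_{i,t+1}|/\sqrt{\mu_{t+1}}$ in absolute value to the second term.

Let $\Lambda_s$ be the tail of (20) from time $s$. Summing with (18) and Cauchy–Schwarz yields $\langle W_t,Z_t\rangle\ge N-C(\Lambda_s+\sqrt{\Lambda_s})$ for all $t\ge s$. This lower bound is positive for large $s$. □

*Sufficiency in (a).* The total decrease of $V_t$ is finite. By (9) and Lemma 3, there are times $s\to\infty$ along which the diameter $\omega$ tends to zero. From each such time, take an interval $\mathcal I$ with $2m\le\mu(\mathcal I)<2m+1$, where $m$ is the excitation window.

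Split $\mathcal I$ into pieces of $m$ steps, the last possibly shorter. By monotonicity, the last step size of each piece is at least $1/m$ times the sum of the step sizes in the next piece. Therefore

$$R(\mathcal I)\succeq h\,\frac{\mu(\mathcal I)-m}{m}\,\mathrm{Id}\succeq h\,\mathrm{Id}.$$

During $\mathcal I$, all estimates remain within $\omega+\eta$ of $w_{1,s}$. Hence

$$h\|w_{1,s}\|^2\le2\sum_{t\in\mathcal I}\|e_t\|^2+2N(2m+1)(\omega+\eta)^2 .$$

The right side tends to zero by (18) and (19). Thus $V_s\to0$ along these times, and $V_t$ is nonincreasing.

*Necessity in (a).* Suppose that (9) fails for every choice of intervals. If some cut $\mathcal C$ never carries flow, apply Lemma 4 with $\xi_{i,t}=\mathbf 1_{\mathcal C}(i)$. These regressors are cooperatively persistently exciting.

Otherwise, introduce the clock $\nu_t=\mu_1+\dots+\mu_t$ and the intervals $\mathcal I(n,\ell)=\{t:|\nu_t-n|\le\ell\}$. For each integer $n\ge1$, let $\ell(n)$ be the least positive integer $\ell$ with $F(\mathcal I(n,\ell))\ge1/\ell$. It is finite, and

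$$|\ell(n+1)-\ell(n)|\le1,\qquad\operatorname{cap}\big(\mathcal I(n,\ell(n))\big)\ge\frac1{4\ell(n)}.$$

Since (9) fails, no value of $\ell(n)$ occurs infinitely often, so $\ell(n)\to\infty$.

Go through the integers in order of increasing $\ell(n)$, and keep $n$ if $[n-\ell(n),n+\ell(n)]$ misses the corresponding intervals of all integers already kept. The failure of (9) gives $\sum_{n'\text{ kept}}1/\ell(n')<\infty$. For every $n$, some kept $n'$ satisfies $\ell(n)\ge\max\{\ell(n'),|n-n'|/2\}$. Consequently,

$$\sum_n\frac1{\ell(n)^2}\le C\sum_{n'\text{ kept}}\frac1{\ell(n')}<\infty.\tag{22}$$

Choose $n_0$ such that $\ell(n)\ge8$ for $n\ge n_0$. Define $\ell_k=\ell(n_k)$ and $n_{k+1}=n_k+\lfloor\ell_k/4\rfloor$. Then $n_{k+1}-n_k\ge\ell_k/8$, and $\ell(n)$ lies between $3\ell_k/4$ and $5\ell_k/4$ on $[n_k,n_{k+1}]$. Thus (22) implies $\sum_k1/\ell_k<\infty$.

For $k\ge1$, the interval $[n_{k-1},n_{k+1}]$ lies within distance $\ell_k/3\le\ell_k-1$ of $n_k$. By the minimality of $\ell_k$, some cut $\mathcal C_k$ carries total flow less than $1/(\ell_k-1)$ while the clock is in this interval. Passing to the complement if needed, assume $1\notin\mathcal C_k$. Let $\psi_k$ be the piecewise linear function that equals one at $n_k$ and zero at all other $n_j$. For $\nu_t\ge n_1$, set

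$$\xi_{i,t}=\sum_{k\ge1}\psi_k(\nu_t)\,\mathbf 1_{\mathcal C_k}(i).$$

At each such time, node 1 has angle zero and another node has an angle in $[1/2,1]$. Hence $\sum_iu_{i,t}u_{i,t}^T\succeq(1-\cos\frac12)\,\mathrm{Id}$. At the finitely many earlier times, give two nodes orthogonal unit regressors. The data are then cooperatively persistently exciting.

It remains to check (20) for $\nu_t\ge n_1$. As a function of the clock, each angle has slope at most $8/\ell_k$ in absolute value on $[n_k,n_{k+1}]$, and changes by at most one there. By Cauchy–Schwarz, the first part of (20) is at most the sum over nodes of the integrated squared slopes, hence at most $8N\sum_k1/\ell_k$. By convexity, the second part is at most

$$\sum_k\sum_t2\psi_k(\nu_t)f_t(\mathcal C_k)\le\sum_k\frac2{\ell_k-1}<\infty.$$

Lemma 4 shows that diffusion LMS does not converge.

*(b)* Sufficiency is Theorem 2. For necessity, suppose first that, for some $m$, the flow $F$ is bounded away from zero on all sufficiently late intervals of $m$ steps. Apply Lemma 3 with zero regressors to estimates with zero average, for which $V_s\le N\omega^2$. Each such interval then reduces $V$ by a fixed factor, which implies (3).

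Hence, if (3) fails, there are disjoint intervals $\mathcal I_k$ of $2^{k+1}+1$ steps and cuts $\mathcal C_k$ carrying flow at most $2^{-k}$ on $\mathcal I_k$. During $\mathcal I_k$, let the angles of the nodes in $\mathcal C_k$ rise linearly from zero to one and return linearly to zero. Set all other angles to zero. Then (20) holds, so diffusion LMS does not converge.

At the midpoint $t$ of each $\mathcal I_k$, however, $G(\{t\})=R(\{t\})\succeq\mu(1-\cos1)\,\mathrm{Id}$. By Theorem 2, centralized LMS converges. □

## V. CONCLUDING REMARKS

On a uniformly mixing network, diffusion LMS learns from exactly the regressor sequences from which centralized LMS learns, and no choice of gains within (2) changes this class. Failure always comes from a nonvanishing trajectory of finite energy. When links are rare, the local regressors can rotate the errors slowly between exchanges, which is why estimation needs more connectivity than averaging.

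We have compared convergence and cumulative cost, but not pointwise rates of convergence. We also leave open combination matrices that are not doubly stochastic, and an explicit joint criterion when both the excitation and the connectivity are irregular.
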